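# What Does a Minimum Weight Cost? Mean-Covariance Semi-Bandits at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-bandit version of Continuous Mean-Covariance Bandits (Du, Wang, Fang and Huang, 2021), a learner observes an option only by giving it weight at least $c$. We ask how this minimum weight shapes the learning curve. We determine the minimax regret up to logarithmic factors for every number of options $d$, risk aversion $\rho>0$, horizon $T$ and $c\in[2/d,1/2]$. For $\rho=1$, it passes through five phases as $T$ grows:
$$T,\qquad \sqrt{cdT},\qquad cT,\qquad c\,(dT)^{2/3},\qquad d\sqrt T .$$
Thus the regret becomes linear for a second time after a square-root phase. A $T^{2/3}$ phase follows, although every action reveals its own reward. The cause is that risk aversion turns the minimum weight into a price on observations. The lower bound uses a Gaussian market with heavy-tailed hedge ratios, in which neither this price nor the noise can be hedged away. We also show that, unless $\mathsf{NP}=\mathsf{RP}$, polynomial-time learners cannot leave the second linear phase at any polynomial horizon.

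## 1 Introduction

Du et al. [8] introduced Continuous Mean-Covariance Bandits (CMCB). A learner repeatedly divides a unit budget among $d$ correlated options, and an allocation is scored by its mean minus $\rho$ times its variance. In the semi-bandit setting (CMCB-SB), only options with positive weight are observed, and every positive weight must be at least $c$. Without this rule, tiny weights would give full information at almost no cost.

The known bounds say little about the role of $c$. The upper bound of [8] is $\tilde O(d^{3/2}\sqrt T+\rho d\sqrt T)$, in which $c$ does not appear. The lower bound is $\Omega(\sqrt{cdT})$, proved for $2/d\le c\le1/2$ with $\rho$ so small that risk plays no part. There, $c$ only limits the learner to $1/c$ observations per round.

Under risk aversion, the minimum weight has a second effect. A position of size $c$ taken in order to look at an option brings risk, and the positions that would hedge this risk may be too small to be allowed. This raises the question of this paper: *what does an observation cost, and when should the learner pay for it?*

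In the worst case, observing one more option costs about $\rho c^2$, and observing one more pair costs about $\rho c^3$ when pairs are bought in bulk. These two prices determine the learning curve. Our contributions are the following.

- We characterize the minimax regret of CMCB-SB up to logarithmic factors, for all $\rho$ and $T$ and all $c\in[2/d,1/2]$ (Theorem 1).
- We give a polynomial-time algorithm, MC-Round, that is optimal for $T\le d^2$ (Theorem 2). A second algorithm, MC-Elim, decides when to pay for observations and is optimal for $T\ge d^2$ (Theorem 3).
- We construct one family of Gaussian markets that yields all the matching lower bounds (Theorem 4). This is the main technical step.
- We show that the linear term in the regret of MC-Round is unavoidable for polynomial-time learners unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 5).

Complete proofs are in the appendix.

## 2 Related Work

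**(Risk-aware Bandits)** The closest work is [8], and we know of no published improvement of its semi-bandit bounds. Mean-variance bandits with one arm per round were studied in [19, 21]. A $T^{2/3}$ rate appears there because the learner is charged for the variability of its own choices over time. The CMCB regret has no such term.

**(Bandits with Covariance)** Degenne and Perchet [7], Perrault et al. [15] and Zhou et al. [22] give covariance-dependent bounds for combinatorial semi-bandits. Their objective is linear, so the covariance affects only the noise. In CMCB the same matrix also sets the cost of exploring.

**(Limited and Paid Observations)** Seldin et al. [20] obtain square-root regret under a cap on the number of observations, and $T^{2/3}$ regret when observations carry a fee. Our rates reflect both trade-offs, but CMCB-SB has no fee, and we must show that a covariance matrix can create one. Our gradient estimator follows attribute-efficient regression [5, 10], and our rounding step is Maurey's sampling argument [17].

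**(Sparse Portfolios)** Exact portfolio optimization under cardinality constraints is NP-hard [2]. Computational barriers to low regret are known for online sparse regression [9] and for log-wealth portfolios with a cardinality constraint [12]. Theorem 5 follows the same reduction pattern and locates the barrier at the rounding loss.

## 3 Mean-Covariance Bandits with a Minimum Weight (CMCB-SB)

There are $d$ base arms. The reward vectors $\theta_t=\theta^*+\eta_t$ are i.i.d., with unknown mean $\theta^*$ and unknown covariance $\Sigma^*$. As in [8], $\Sigma^*_{ii}\le1$ and $\mathbb E e^{u^\top\eta_t}\le e^{u^\top\Sigma^*u/2}$ for all $u$. We normalize $\theta^*\in[-1,1]^d$. The action set and the utility are
$$\triangle_d^c=\Big\{w:\ w_i\in\{0\}\cup[c,1],\ \sum_iw_i=1\Big\},\qquad f(w)=w^\top\theta^*-\rho\,w^\top\Sigma^*w .$$
An action *holds* arm $i$ if $w_i>0$. At time $t$, the learner plays $w_t\in\triangle_d^c$ and observes $\theta_{t,i}$ for the arms it holds.

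Let $w^*$ maximize $f$ over $\triangle_d^c$. The *gap* of $w$ is $f(w^*)-f(w)\le2+\rho$, and the regret is the expected sum of the gaps of $w_1,\dots,w_T$. Let $R^*(T)$ be the minimax regret over learners that know $d,c,\rho,T$. Throughout, $2/d\le c\le1/2$ and $\rho>0$. Define $\Phi=\Phi_0+\Phi_1+\Phi_2$, where
$$\Phi_0=(1+\rho)\sqrt{cdT},\qquad \Phi_1=\min\Big\{(\rho c^2dT^2)^{1/3},\ \sqrt{dT}\Big\},$$
$$\Phi_2=\rho\min\Big\{cT,\ c(dT)^{2/3},\ d\sqrt T\Big\}.$$

**Theorem 1 (Minimax Regret of CMCB-SB).** *Up to factors polylogarithmic in $d$ and $T$, the minimax regret $R^*(T)$ equals $(1+\rho)T$ for $T\le cd$, and equals $\Phi$ for $T\ge cd$.*

**Remark 1.** For $\rho=1$, the theorem reads as follows.

| Horizon | Minimax regret | Main cost |
|---|---|---|
| $T\le cd$ | $T$ | seeing each arm once |
| $cd\le T\le d/c$ | $\sqrt{cdT}$ | learning the convex relaxation |
| $d/c\le T\le d^2$ | $cT$ | rounding to feasible weights |
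| $d^2\le T\le d^2/c^6$ | $c(dT)^{2/3}$ | paying to see many pairs at once |
| $T\ge d^2/c^6$ | $d\sqrt T$ | testing pairs one at a time |

The lower bound of [8] is the second row, and the risk term of its upper bound is the last row. In the third row, multiplying the horizon by $cd$ improves the minimax per-round regret by at most logarithmic factors.

**Notations.** Let $\triangle_d$ be the probability simplex, $m=\lfloor1/c\rfloor$, $k=\lfloor m/2\rfloor$ and $\Lambda=\ln(dT)$. Then $1/m\le2c$ and $1/k\le4c$.

A *rounding* of $q\in\triangle_d$ is the random action $\frac1m\sum_{r=1}^me_{I_r}\in\triangle_d^c$, where $I_1,\dots,I_m$ are i.i.d. with law $q$.

A *block* is two consecutive rounds with the same action. If its reward vectors are $X$ and $X'$, we write $Y=(X-X')/\sqrt2$. Then $\mathbb EX_i=\theta_i^*$ and $\mathbb EY_iY_j=\Sigma^*_{ij}$.

## 4 Algorithms for CMCB-SB

### 4.1 Algorithm for Short Horizons

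MC-Round runs exponential weights on $\triangle_d$ and plays a rounding of the current point. The draws that define the rounding also give a gradient estimate. Let $B=C_0(1+\rho)\Lambda$ for a large absolute constant $C_0$, and let $\gamma=\sqrt{\ln d/(B^2cdT)}$.

> **Algorithm 1: MC-Round.** Start with $q$ uniform. In each block:
> 1. Draw $I_1,\dots,I_m$ from $q$ and play the resulting rounding.
> 2. Let $n_i=|\{r\le k:I_r=i\}|$ and $G_i=X_i-2\rho Y_iY_{I_m}$. Let $\bar G_i$ be $G_i$ clipped to $[-B,B]$.
> 3. Set $\hat\ell_i=n_i(B-\bar G_i)/(kq_i)$. This uses only observed rewards.
> 4. Multiply each $q_i$ by $e^{-\gamma\hat\ell_i}$ and renormalize.

**Theorem 2 (Upper Bound for Short Horizons).** *For every $T$, the regret of MC-Round is at most*
$$O\big(\Lambda^{3/2}(1+\rho)\sqrt{cdT}\big)+2\rho cT .$$

**Remark 2.** For $T\le d^2$ we have $\Phi_2=\rho cT$, so this bound is $\tilde O(\Phi)$. MC-Round never estimates the covariance matrix. In comparison, MC-UCB [8] spends its first $d^2$ rounds on initialization.

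### 4.2 Algorithm for Long Horizons

To do better than the rounding loss, MC-Elim estimates means and covariances and eliminates bad actions. For $\nu\in\{1,2\}$, call an element of $[d]^\nu$ a *tuple*. The *target* of $(i)$ is $\theta^*_i$, and that of $(i,j)$ is $\Sigma^*_{ij}$. A block that holds all arms of a tuple gives a sample $X_i$ or $Y_iY_j$. A target is estimated by the average of its samples clipped to $[-1,1]$, or by $0$ if there are none. The constant $C_1$ comes from Lemma 2.

> **Algorithm 2: MC-Elim.** Start with $\mathcal W=\triangle_d^c$ and $\epsilon=2+\rho$. While $\epsilon>\Phi/T$, run the following phase.
> 1. Let $\mathcal I$ be the set of arms held by some $w\in\mathcal W$. Let $q$ maximize $\sum_{i\in\mathcal I}\ln q_i$ over the convex hull of $\mathcal W$.
> 2. For $\nu=1,2$, put $\delta=\epsilon/(16\rho^{\nu-1})$ and $b=\lceil C_1^2\Lambda/\delta^2\rceil$. If $\delta\ge1$, estimate all targets of order $\nu$ by $0$. Otherwise collect fresh samples as follows.
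>    - *Direct design*, if $d^\nu\epsilon\le(5cd)^\nu(\epsilon+2\rho c)$: for each tuple held by some $w\in\mathcal W$, play one such $w$ for $b$ blocks and estimate the target from these blocks.
>    - *Pooled design*, otherwise: play $\lceil(5cd)^\nu b\rceil$ blocks with independent roundings of $q$.
> 3. Form the plug-in utility $\hat f$. Keep the $w\in\mathcal W$ with $\hat f(w)\ge\max_{\mathcal W}\hat f-\epsilon/4$, and halve $\epsilon$.
>
> Afterwards, play any remaining action. Stop as soon as $T$ rounds have been played.

**Theorem 3 (Upper Bound for Long Horizons).** *For $T\ge d^2$, the regret of MC-Elim is $O(\Lambda\Phi)$.*

*Proof sketch.* The direct design pays at most $\epsilon$ per round and samples one tuple. The pooled design pays at most $\epsilon+2\rho c$ per round and effectively samples about $c^{-\nu}$ tuples. Taking the cheaper design for each $\nu$, a phase costs $O(\Lambda\psi(\epsilon))$, where
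$$\psi(\epsilon)=\frac d\epsilon\min\Big\{1,\ c+\frac{\rho c^2}\epsilon\Big\}+\frac{\rho^2d^2}\epsilon\min\Big\{1,\ c^2+\frac{\rho c^3}\epsilon\Big\}.\tag{1}$$
Balancing this cost against $\epsilon T$ gives the bound. ∎

## 5 Lower Bounds for CMCB-SB

### 5.1 Lower Bound for All Learners

**Theorem 4 (Lower Bound for CMCB-SB).** *There is an absolute constant $C$ such that $R^*(T)\ge(\log_2d)^{-C}(1+\rho)T$ for $T\le cd$, and $R^*(T)\ge(\log_2d)^{-C}\Phi$ for $T\ge cd$. Gaussian instances suffice.*

Theorem 1 follows from Theorems 2–4 and the trivial bound $(2+\rho)T$.

*Proof sketch.* The obstacle is that good actions are necessarily similar. If $w$ and $w'$ are both optimal, rounding their midpoint shows that $(w-w')^\top\theta_t$ has variance at most $8c$. A learner who observed both could therefore compare them with little noise.

We build a market of *stocks* and *hedges*. Each stock is exposed to about $2^\ell$ hedges with coefficient $2^{-\ell}$, at every scale from $1$ down to about $c$. The optimal actions consist of two stocks and their hedges, with the remaining weight in a reserve arm. Having all scales present has two consequences.

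First, whatever small weight the learner gives to a further stock, some of its hedges are needed at weight about $c/2$, which is forbidden. This forces a gap of about $\rho c^2$ per additional arm.

Second, observing $s$ hedges of a stock leaves residual variance about $1/s$. The same holds uniformly over linear combinations of stocks, so $s$ additional arms give only about $s$ units of information in total.

Hiding a small advantage in one stock then gives $\Phi_0$ and $\Phi_1$. Hiding it in the covariance of one pair gives $\Phi_2$. ∎

**Remark 3.** The hedge ratios have the tail of a 1-stable law. Using such laws to control $\ell_1$ norms goes back to Johnson and Schechtman [13] and Indyk [11]. The exponent $C$ from our proof is large, and we have not optimized it.

### 5.2 Lower Bound for Polynomial-Time Learners

MC-Round runs in polynomial time, but we give no efficient implementation of MC-Elim. The next theorem explains why.

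**Theorem 5 (Computational Lower Bound).** *There is an absolute constant $\kappa_0>0$ with the following property. Fix integers $\alpha\ge2$ and $\beta\ge1$, and let $\rho=1$, $c=1/m$, $d=m^\alpha$ and $T=m^\beta$. If a randomized learner runs in time polynomial in $m$ and has regret at most $\kappa_0cT$ on every instance for all large $m$, then $\mathsf{NP}=\mathsf{RP}$.*

**Remark 4.** For example, with $d=m^2$ and $T=m^{10}$, the minimax regret is $\tilde\Theta(m^7)$. MC-Round has regret $O(m^9)$, and no polynomial-time learner achieves $o(m^9)$ unless $\mathsf{NP}=\mathsf{RP}$.

## 6 Conclusion and Future Work

In CMCB-SB, the minimum weight both limits the number of observations and sets their price. Together these effects give the minimax regret at every horizon, including a second linear phase and a $T^{2/3}$ phase.

We leave open the range $c<2/d$. The formula must change for very small $c$, since $\Phi\to0$ as $c\to0$. Sharp logarithmic factors and instance-dependent versions of the two prices are also open.

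# Appendix

## A Technical Lemmas

We use the Chernoff, Hoeffding and Bernstein inequalities [3], and the chain rule, data processing and Pinsker's inequality for KL divergence [6].

**Lemma 1 (Rounding).** *Let $W$ be a rounding of $q$, and let $\pi_i=q_i/(q_i+4c)$. Then $\mathbb Ef(W)\ge f(q)-2\rho c$. Moreover, $W$ holds $i$ with probability at least $\pi_i$, and holds both $i$ and $j$ with probability at least $\pi_i\pi_j$.*

*Proof.* We have $\mathbb EW=q$ and
$$\mathbb E\,W^\top\Sigma^*W=\Big(1-\frac1m\Big)q^\top\Sigma^*q+\frac1m\sum_iq_i\Sigma^*_{ii}\le q^\top\Sigma^*q+2c.$$
Arm $i$ appears among $k$ draws with probability $1-(1-q_i)^k\ge kq_i/(1+kq_i)\ge\pi_i$. For a pair, use the first $k$ draws for $i$ and the next $k$ for $j$. ∎

**Lemma 2 (Concentration).** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that the actions in $b$ blocks are independent of each other and of the rewards, and that each holds a given tuple with probability at least $\pi>0$. Then, with probability at least $1-(dT)^{-4}$, the estimate of its target has error at most $C_1\sqrt{\Lambda/(b\pi)}$.*

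*Proof.* Let $C$ be a large constant. If $b\pi\le C\Lambda$, the claim holds because the error is at most $2$. Otherwise, by Chernoff's bound, there are at least $b\pi/2$ samples except with probability $e^{-C\Lambda/8}$. Given the actions, these samples are i.i.d. and unbiased. They are sub-exponential with an absolute constant, since $X_i-\theta_i^*$ and $Y_i$ are 1-sub-Gaussian. Bernstein's inequality gives the claim. ∎

The next lemma is a form of the averaging argument of [1].

**Lemma 3 (Testing).** *Consider a base instance with gap function $\mathrm{gap}_0$, a finite family $\mathcal J$ of alternative instances, and $\epsilon>0$. Let $\mathrm{KL}_j(w)$ be the divergence of the law of one observation at $w$ under the base instance from its law under $j$. Suppose that every action $w$ satisfies:*

1. *$w$ has gap less than $\epsilon$ in at most half of the alternatives;*
2. $\frac1{|\mathcal J|}\sum_j\mathrm{KL}_j(w)\le\frac1{16T}\big(1+\mathrm{gap}_0(w)/\epsilon\big)$.

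*Then $R^*(T)\ge\epsilon T/4$.*

*Proof.* Fix a learner. We may assume that its regret on the base instance is at most $\epsilon T$. By the chain rule and condition 2, the divergences between the laws of the whole interaction average at most $1/8$ over $j$. By Pinsker's and Jensen's inequalities, the total variation distances average at most $1/4$.

Let $T_j$ count the rounds whose action has gap less than $\epsilon$ under $j$. By condition 1, the average of $\mathbb E_0T_j$ is at most $T/2$. Hence some $j$ has $\mathbb E_jT_j\le3T/4$, and the regret under this $j$ is at least $\epsilon T/4$. ∎

## B Proofs for the Algorithms

### B.1 Proof of Theorem 2

Condition on the history before a block. We have
$$\mathbb EG_i=\theta_i^*-2\rho(\Sigma^*q)_i=\nabla_if(q).$$
The variable $G_i/(1+\rho)$ is sub-exponential with an absolute constant. So for large $C_0$, clipping changes the mean of $G_i$ by at most $(1+\rho)/T$.

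Since $k<m$, the count $n_i$ is independent of $G_i$. Hence $\mathbb E\hat\ell_i=B-\mathbb E\bar G_i$. Concavity of $f$ now gives
$$f(w^*)-f(q)\le\mathbb E\langle q-w^*,\hat\ell\rangle+2(1+\rho)/T.\tag{2}$$
Also $\hat\ell_i\ge0$ and $\mathbb En_i^2\le kq_i+k^2q_i^2$, so
$$\mathbb E\sum_iq_i\hat\ell_i^2\le4B^2(d/k+1)\le20B^2cd.$$

For nonnegative losses, exponential weights satisfies [4, 14]
$$\sum_{\text{blocks}}\langle q-w^*,\hat\ell\rangle\le\frac{\ln d}\gamma+\frac\gamma2\sum_{\text{blocks}}\sum_iq_i\hat\ell_i^2.$$
There are $\lfloor T/2\rfloor$ complete blocks, so the right side has expectation at most $6B\sqrt{cdT\ln d}$. By (2) and Lemma 1, the regret is at most
$$12B\sqrt{cdT\ln d}+2\rho cT+O(1+\rho).$$
The last term covers the clipping bias and a possible unpaired round. ∎

### B.2 Proof of Theorem 3

We follow the pattern of phased elimination with an optimal design [14]. The set $\mathcal W$ is always compact and nonempty. We maintain the invariant that $w^*\in\mathcal W$ and every action in $\mathcal W$ has gap at most $\epsilon$. It holds initially. Consider a phase that starts with the invariant.

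**Step (i): accuracy.** For a tuple $\mathbf i$, write $w_{\mathbf i}$ for $w_i$ or $w_iw_j$, and $\mathrm{err}_{\mathbf i}$ for the estimation error. We claim that, on the events of Lemma 2,
$$\sum_{\mathbf i\in[d]^\nu}w_{\mathbf i}\,\mathrm{err}_{\mathbf i}\le\delta\qquad\text{for all }w\in\mathcal W.\tag{3}$$
Since $\sum_{\mathbf i}w_{\mathbf i}=1$, this is immediate when $\delta\ge1$ and for the direct design.

For the pooled design, first-order optimality of $q$ gives $\sum_{i\in\mathcal I}w_i/q_i\le d$. Therefore
$$\sum_{i\in\mathcal I}\frac{w_i}{\sqrt{\pi_i}}\le\Big(\sum_{i\in\mathcal I}\frac{w_i}{\pi_i}\Big)^{1/2}\le\sqrt{1+4cd}\le\sqrt{5cd}.$$
By Lemmas 1 and 2, the left side of (3) is at most $(5cd)^{\nu/2}C_1\sqrt{\Lambda/((5cd)^\nu b)}\le\delta$.

Applying (3) for $\nu=1,2$ gives $|\hat f-f|\le\epsilon/8$ on $\mathcal W$. So $w^*$ survives and every survivor has gap at most $\epsilon/2$, which preserves the invariant.

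Each phase uses at least one round, because $\epsilon<16\max\{1,\rho\}$. Hence the invariant ever fails with probability at most $2d^2T(dT)^{-4}\le1/T$. Rounds after a failure contribute at most $2+\rho$ to the regret.

**Step (ii): cost of a phase.** A round of the direct design has gap at most $\epsilon$. By concavity, $f(q)\ge f(w^*)-\epsilon$. So by Lemma 1, a round of the pooled design has expected gap at most $\epsilon+2\rho c$. Sampling the tuples of order $\nu$ thus costs at most
$$4b\min\{d^\nu\epsilon,\ (5cd)^\nu(\epsilon+2\rho c)\}.$$
Samples are taken only when $\delta<1$, and then $b=O(\Lambda\rho^{2\nu-2}/\epsilon^2)$. The phase therefore costs $O(\Lambda\psi(\epsilon))$, with $\psi$ as in (1). Stopping at the horizon can only reduce this cost.

**Step (iii): summation.** Let $\epsilon_*=\Phi/T$. The function $\psi$ is decreasing and satisfies $\psi(2\epsilon)\le\psi(\epsilon)/2$. So the regret is at most $T\epsilon_*+O(\Lambda\psi(\epsilon_*))+2+\rho$. Moreover,
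$$\psi(\epsilon_*)\le\frac{cdT}\Phi+\min\Big\{\frac{dT}\Phi,\frac{\rho c^2dT^2}{\Phi^2}\Big\}+\frac{\rho^2c^2d^2T}\Phi+\min\Big\{\frac{\rho^2d^2T}\Phi,\frac{\rho^3c^3d^2T^2}{\Phi^2}\Big\}.$$
The first two terms are at most $\Phi$ each, because $\Phi\ge\Phi_0$ and $\Phi\ge\Phi_1$. For $T\ge d^2$,
$$\Phi\ge\Phi_2=\rho\min\{c(dT)^{2/3},d\sqrt T\}\ge\rho cd\sqrt T,$$
so the last two terms are also at most $\Phi$ each. ∎

## C Proofs for the Lower Bounds

Let $L=\lceil\log_2d\rceil$, $N=\lfloor d/L^2\rfloor$ and $K=L^{30}$. Until Step (iii) of Section C.3, we assume $d\ge d_0$ for a sufficiently large absolute constant $d_0$.

Divide the arms into two sets $\mathcal X_1,\mathcal X_2$ of $N$ *stocks* each, $n=d-2N-1$ *hedges*, and one *reserve* arm. Let $\mathcal X=\mathcal X_1\cup\mathcal X_2$. For a positive definite matrix $\Sigma$ and an action $w$ with support $S$, let $\Sigma_S$ be the principal submatrix on $S$, and define
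$$\Delta(w)=w^\top\Sigma w-\min_{w'\in\triangle_d^c}w'^\top\Sigma w',\qquad J(w)=\sum_{x\in S\cap\mathcal X}\big((\Sigma_S)^{-1}\big)_{xx}.$$
Thus $\Delta$ is the excess risk, and $J$ is the total Fisher information about the means of the stocks.

**Lemma 4 (Hard Market).** *There is a positive definite $\Sigma$ with diagonal entries at most $1/2$ such that:*

1. *for each $(x,y)\in\mathcal X_1\times\mathcal X_2$, some action $w^{xy}$ has $\Delta(w^{xy})=0$ and puts weight at least $1/K$ on each of $x$ and $y$;*
2. *$J(w)\le K\min\{1/c,\ 1+\Delta(w)/c^2\}$ for every action $w$;*
3. $\Sigma\succeq\frac cK\sum_{x\in\mathcal X}e_xe_x^\top$.

If $c>L^{-5}$, the lemma holds with $\Sigma=I/2$. Indeed, every uniform allocation on $m$ arms has minimum variance, and $J\le2/c\le K$. In Sections C.1 and C.2 we therefore assume $c\le L^{-5}$.

Let $M=2^h$ be the power of two for which $a:=cM\in(L^{-4}/2,\,L^{-4}]$. Since $c\ge2/d$, we have $1\le M\le d/(2L^4)$ and $h+1\le L$.

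### C.1 The Hedge Ratios

**Lemma 5.** *There is a matrix $A$, with rows indexed by stocks, columns indexed by hedges and entries in $\{0\}\cup[1/M,1]$, that has the following properties.*

*(a) Every row has sum at most $2L^3$.*

*(b) Let $x,y\in\mathcal X$, and let $u\in\mathbb R^{\mathcal X}$ satisfy $u_x=u_y=0$, $\|u\|_\infty\le2M/3$ and $\|u\|_0\le\|u\|_1\le2d/L^4$. Then at least $2\|u\|_1$ columns $j$ satisfy*
$$A_{xj}=A_{yj}=0\qquad\text{and}\qquad|(A^\top u)_j|\in[1/4,3/4].$$

*(c) If $\|u\|_\infty\le2M/3$ and $\|u\|_1=d$, then at least $3d/4$ columns satisfy $|(A^\top u)_j|\ge1/4$.*

Here $\|u\|_0$ is the number of nonzero entries.

*Proof.* Take i.i.d. entries, equal to $2^{-\ell}$ with probability $2^\ell L^2/n$ for $\ell=0,\dots,h$, and equal to $0$ otherwise. An entry is nonzero with probability at most $2ML^2/n\le2/L^2$, and its mean is at most $L^3/n$. We show that each property fails with probability $o(1)$ as $d\to\infty$, uniformly in $c$.

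We use the following nets. Classify vectors with at most $s$ nonzero entries, each of modulus at most $d/2$, by their support and by the intervals of length $d^{-2}$ containing their entries. There are at most $d^{4s}$ classes. Within a class, each coordinate of $A^\top u$ varies by at most $1/d$. So it suffices to treat one admissible vector from each class that contains one, with a margin of $1/d$.

**(a)** By Chernoff's bound, a given row sum exceeds $2L^3$ with probability at most $e^{-L^3/3}$. Take a union bound over the rows.

**(b)** Fix $x,y$, an admissible $u\ne0$ and a column $j$. Let $s=\lfloor\|u\|_1\rfloor$, so that $s\ge\|u\|_0\ge1$.

The stocks $z$ with $|u_z|>1/3$ carry at least $\frac23\|u\|_1$ of the $\ell_1$ mass. For each of them there is $\ell(z)\in\{0,\dots,h\}$ with $|u_z|2^{-\ell(z)}\in(1/3,2/3]$. Let $F_z$ be the event that
$$A_{zj}=2^{-\ell(z)},\qquad A_{xj}=A_{yj}=0,\qquad\sum_{z'\ne z}|u_{z'}|A_{z'j}\le\tfrac1{20}.$$
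The last sum has mean at most $\|u\|_1L^3/n\le4/L$. By independence and Markov's inequality,
$$\Pr[F_z]\ge\frac{3|u_z|L^2}{2n}\Big(1-\frac4{L^2}-\frac{80}L\Big)\ge\frac{3|u_z|L^2}{4n}.$$
The events $F_z$ are disjoint, so their union has probability at least $sL^2/(2n)$. On this union, $|(A^\top u)_j|\in[17/60,43/60]$.

The columns are independent. Hence, except with probability $e^{-sL^2/16}$, the union occurs in at least $sL^2/4\ge2\|u\|_1$ columns. A union bound over $x,y,s$ and the net gives failure probability at most $d^2\sum_{s\ge1}d^{4s}e^{-sL^2/16}=o(1)$.

**(c)** For a random variable $V$, let $Q(V)=\sup_r\Pr[r\le V\le r+2/3]$. The Kolmogorov–Rogozin inequality [18] states that, for independent $V_z$ and an absolute constant $C$,
$$Q\Big(\sum_zV_z\Big)\le C\Big(\sum_z\big(1-Q(V_z)\big)\Big)^{-1/2}.$$
Fix an admissible $u$ and a column $j$, and put $V_z=u_zA_{zj}$. If $|u_z|\ge1$, the scale $\ell=\lfloor\log_2|u_z|\rfloor$ shows that $\Pr[|V_z|\ge1]\ge|u_z|L^2/(2n)$. We also have $\Pr[V_z=0]\ge1/2\ge\Pr[|V_z|\ge1]$. An interval of length $2/3$ cannot contain both $0$ and a point of modulus at least $1$. Thus $1-Q(V_z)\ge|u_z|L^2/(2n)$.

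The stocks with $|u_z|\ge1$ carry $\ell_1$ mass at least $d-2N\ge n$. It follows that
$$\Pr\big[|(A^\top u)_j|\le1/3\big]=O(1/L)\le1/20.$$
By Hoeffding's inequality, except with probability $e^{-n/200}$, at least $0.9n\ge3d/4$ columns have $|(A^\top u)_j|>1/3$. The net has at most $d^{8N}=e^{O(d/L)}$ points, so a union bound applies. ∎

### C.2 Proof of Lemma 4

Fix $A$ from Lemma 5 and let $\sigma^2=c/32$. With independent standard Gaussians $Z_0,Z_1,Z_2,\xi_j,\zeta_x$, define
$$\begin{aligned}
\text{stock }x\in\mathcal X_g:&\quad\sqrt{1/a-\sigma^2}\,Z_g-\sum_jA_{xj}\xi_j+\sigma\zeta_x,\\
\text{hedge }j:&\quad Z_0/\sqrt{1-2a}+\xi_j,\\
\text{reserve}:&\quad Z_0/\sqrt{1-2a}.
\end{aligned}$$
These variables are linearly independent, so their covariance $\Gamma$ is positive definite. Its diagonal entries are at most $3L^4$. Set $\Sigma=\Gamma/(6L^4)$. The terms $\sigma\zeta_x$ give property 3.

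Fix an action $w$ with support $S$. Let $x$ and $y$ be stocks of largest weight in $\mathcal X_1$ and $\mathcal X_2$, with ties broken arbitrarily. Call a held arm *extra* if it is a stock other than $x,y$, or a hedge $j$ with $A_{xj}=A_{yj}=0$. Let $s\le1/c$ be the number of extra arms.

**Step (i): every extra arm adds risk.** We show that
$$w^\top\Gamma w\ge1+\frac{c^2s}{2L^4}.\tag{4}$$
Let $p$ and $v$ be the stock and hedge parts of $w$. Let $P_1,P_2$ be the total weights on $\mathcal X_1,\mathcal X_2$, and let $P_0=1-P_1-P_2$. Let $p'$ be $p$ with its entries at $x$ and $y$ set to zero, and put $\tau=\|p'\|_1$. With $(\omega_0,\omega_1,\omega_2)=(1-2a,a,a)$, define
$$\mathcal E=\sum_{g=0}^2\frac{(P_g-\omega_g)^2}{\omega_g}+\|v-A^\top p\|_2^2.$$
Since $\sum_gP_g=\sum_g\omega_g=1$, expanding the variance gives
$$w^\top\Gamma w=1+\mathcal E-\sigma^2\big(P_1^2+P_2^2-\|p\|_2^2\big)\ge1+\mathcal E-\frac{c\tau}{16}.\tag{5}$$
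The inequality uses $P_1^2-p_x^2\le2(P_1-p_x)$ and the analogous bound for $y$. So (4) follows from
$$\mathcal E\ge c\tau/8\qquad\text{and}\qquad s\le L^4\mathcal E/c^2.\tag{6}$$

If $\max\{P_1,P_2\}>4a/3$, then $\mathcal E\ge a/9\ge c$, and both parts of (6) hold.

Otherwise, each nonzero entry of $p'$ lies in $[c,2a/3]$, and $\tau/c\le8M/3\le2d/L^4$. Thus Lemma 5(b) applies to $u=p'/c$. It gives at least $2\tau/c$ columns with $(A^\top p)_j\in[c/4,3c/4]$. Since $v_j\in\{0\}\cup[c,1]$, each of them contributes at least $c^2/16$ to $\mathcal E$. This proves the first part of (6).

For the second part, we count the extra arms.

- There are at most $\tau/c$ extra stocks.
- An extra hedge has $(A^\top p)_j=(A^\top p')_j$. By Lemma 5(a), at most $4L^3\tau/c$ of them have $(A^\top p)_j\ge c/2$.
- Every other extra hedge contributes at least $c^2/4$ to $\mathcal E$.

Using $\tau/c\le8\mathcal E/c^2$, we get $s\le(12+32L^3)\mathcal E/c^2\le L^4\mathcal E/c^2$. This proves (6) and hence (4).

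**Step (ii): the optimal actions.** For any $(x',y')\in\mathcal X_1\times\mathcal X_2$, let $w^{x'y'}$ have stock part $p=a(e_{x'}+e_{y'})$ and hedge part $A^\top p$, with the remaining weight on the reserve. Its nonzero hedge weights are at least $a/M=c$. Its reserve weight is at least $1-2a-4aL^3\ge1/2$. So it is feasible, and by the identity in (5) its $\Gamma$-variance is exactly $1$.

By (4), this is the minimum over $\triangle_d^c$. Since $a\ge1/K$, property 1 follows. For our fixed action $w$, (4) now reads
$$s\le12L^8\Delta(w)/c^2.\tag{7}$$

**Step (iii): every extra arm adds little information.** Let $\phi\in\mathbb R^d$ be supported on $S$, with stock part $u$ and hedge part $r$, and let $V=\phi^\top\Gamma\phi$. We claim that
$$\|u\|_1^2\le L^{17}(s+1)V.\tag{8}$$
The claim is invariant under rescaling $\phi$, and we may assume $u\ne0$. Write $U_g=\sum_{z\in\mathcal X_g}u_z$. Since $1/a-\sigma^2\ge1$,
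$$V\ge U_1^2+U_2^2+\|r-A^\top u\|_2^2+\sigma^2\|u\|_2^2.\tag{9}$$
The last term shows that
$$\|u\|_\infty>\frac{2M}3\quad\Longrightarrow\quad V\ge\frac{a^2}{72c}\ge\frac s{288L^8}.\tag{10}$$

*Case $s\le d/L^4$.* Let $u'$ be $u$ with its entries at $x$ and $y$ set to zero. By (9),
$$\|u\|_1\le2\|u'\|_1+|U_1|+|U_2|\le2\|u'\|_1+2\sqrt V.$$
It therefore suffices to prove $\|u'\|_1^2\le288L^8sV$.

If $u'\ne0$, then $s\ge\|u'\|_0\ge1$. Rescale so that $\|u'\|_1=s$; we must show $V\ge s/(288L^8)$. By (10), we may assume $\|u\|_\infty\le2M/3$. Lemma 5(b), applied to $u'$, gives at least $2s$ columns with $A_{xj}=A_{yj}=0$ and $|(A^\top u)_j|\ge1/4$. At most $s$ of these hedges are held, and the others have $r_j=0$. By (9), $V\ge s/16$.

*Case $s>d/L^4$.* Rescale so that $\|u\|_1=d$. If $\|u\|_\infty\le2M/3$, Lemma 5(c) gives at least $3d/4$ columns with $|(A^\top u)_j|\ge1/4$. At most $1/c\le d/2$ of them are held, so $V\ge d/64$. Together with (10), this shows that $V\ge s/(288L^8)$ whatever the value of $\|u\|_\infty$. Hence
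$$\|u\|_1^2=d^2\le L^8s^2\le288L^{16}sV.$$
This proves (8) in both cases.

**Step (iv): conclusion.** Let $\chi\in\mathbb R^S$ have independent random signs on $S\cap\mathcal X$ and zeros elsewhere. By (8),
$$\chi^\top(\Gamma_S)^{-1}\chi=\max_{\phi\in\mathbb R^S\setminus\{0\}}\frac{(\chi^\top\phi)^2}{\phi^\top\Gamma_S\phi}\le L^{17}(s+1).$$
Taking expectations and using $\Sigma=\Gamma/(6L^4)$ gives $J(w)\le6L^{21}(s+1)$. Combining this with $s\le1/c$ and (7) proves property 2. ∎

### C.3 Proof of Theorem 4

Take $\Sigma$ from Lemma 4 and let $\kappa=K^{-5}$. For $d\ge d_0$ we have $N\ge\max\{4K,d/K\}$. For an action with support $S$, write $\Omega=(\Sigma_S)^{-1}$.

**Step (i): one hidden stock.** Let $g\sim\mathcal N(0,\Sigma)$ and $Z\sim\mathcal N(0,1)$ be independent, and let $0<\delta\le1/2$. In the base instance, the reward vector is $g+\frac12Z\mathbf 1$. In alternative $x\in\mathcal X$, it is
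$$g+\tfrac12Z\mathbf 1+\delta(1-Z)e_x.$$
These are admissible Gaussian instances. Their utilities satisfy $\mathrm{gap}_0=\rho\Delta$ and
$$f_x(w)-f_0(w)=\delta w_x+\rho\delta w_x(1-\delta w_x)\in\Big[\tfrac12(1+\rho)\delta w_x,\ (1+\rho)\delta w_x\Big].\tag{11}$$
By property 1, the gap of $w$ under $x$ is at least $(1+\rho)\delta\big(\frac1{2K}-w_x\big)$. Put $\epsilon=(1+\rho)\delta/(4K)$. A gap below $\epsilon$ requires $w_x>1/(4K)$, which holds for at most $4K\le N$ of the $2N$ alternatives. This is condition 1 of Lemma 3.

Revealing $Z$ can only increase the divergence. Given $Z$, the two observation laws are Gaussian with the same covariance. So for $x\in S$,
$$\mathrm{KL}_x(w)\le\tfrac12\delta^2\,\mathbb E(1-Z)^2\,\Omega_{xx}=\delta^2\Omega_{xx},$$
and $\mathrm{KL}_x(w)=0$ for $x\notin S$. By property 2,
$$\frac1{2N}\sum_x\mathrm{KL}_x(w)\le\frac{8K^4\epsilon^2}{(1+\rho)^2d}\min\Big\{\frac1c,\ 1+\frac{\mathrm{gap}_0(w)}{\rho c^2}\Big\}.$$
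Thus condition 2 holds in either of the following cases:

- $128K^4\epsilon^2T\le(1+\rho)^2cd$;
- $128K^4\epsilon^2T\le d$ and $128K^4\epsilon^3T\le\rho c^2d$.

The first case allows $\epsilon=\kappa(1+\rho)\min\{1,\sqrt{cd/T}\}$. For $T\ge cd$, the second allows $\epsilon=\kappa\Phi_1/T\le\kappa(\rho c)^{1/3}$. Both choices have $\delta\le4K\kappa\le1/2$. Lemma 3 gives
$$R^*(T)\ge\tfrac\kappa4\min\{(1+\rho)T,\Phi_0\}\ \text{ for all }T,\qquad R^*(T)\ge\tfrac\kappa4\Phi_1\ \text{ for }T\ge cd.$$

**Step (ii): one hidden pair.** The base instance is $\mathcal N(0,\Sigma)$. For $(x,y)\in\mathcal X_1\times\mathcal X_2$, the alternative is $\mathcal N(0,\Sigma-H)$, where
$$H=\delta(e_xe_y^\top+e_ye_x^\top),\qquad\delta=\frac{\kappa\Phi_2}{\rho T}=\kappa\min\Big\{c,\ c\Big(\frac{d^2}T\Big)^{1/3},\ \frac d{\sqrt T}\Big\}.$$
Since $\delta\le c/(2K)$, property 3 gives $-\Sigma/2\preceq H\preceq\Sigma/2$. So the alternative is admissible, and its utility is $f_0(w)+2\rho\delta w_xw_y$.

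By property 1, the gap of $w$ under this alternative is at least $2\rho\delta(K^{-2}-w_xw_y)$. Put $\epsilon=\rho\delta/K^2$. A gap below $\epsilon$ requires $w_xw_y>1/(2K^2)$, which holds for at most $2K^2\le N^2/2$ pairs. This is condition 1.

The divergence is zero unless $x,y\in S$. In that case, let $\lambda_i\in[-1/2,1/2]$ be the eigenvalues of $\Omega^{1/2}H_S\Omega^{1/2}$. Then
$$\mathrm{KL}_{xy}(w)=\frac12\sum_i\Big(\frac{\lambda_i}{1-\lambda_i}+\ln(1-\lambda_i)\Big)\le\sum_i\lambda_i^2=2\delta^2(\Omega_{xx}\Omega_{yy}+\Omega_{xy}^2)\le4\delta^2\Omega_{xx}\Omega_{yy}.$$
The sum over all pairs is therefore at most $\delta^2J(w)^2$. By property 2,
$$J(w)^2\le K^2\big(1+\min\{1/c,\Delta(w)/c^2\}\big)^2\le2K^2\big(1+\Delta(w)/c^3\big).$$
Our choice of $\delta$ satisfies $32K^4\delta^2T\le d^2$ and $32K^4\delta^3T\le c^3d^2$. Hence
$$\frac1{N^2}\sum_{x,y}\mathrm{KL}_{xy}(w)\le\frac{2K^4\delta^2}{d^2}\Big(1+\frac{\Delta(w)}{c^3}\Big)\le\frac1{16T}\Big(1+\frac{\Delta(w)}\delta\Big).$$
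Since $\Delta/\delta\le\mathrm{gap}_0/\epsilon$, condition 2 holds. Lemma 3 gives $R^*(T)\ge\kappa\Phi_2/(4K^2)$. With Step (i), this proves the theorem for $d\ge d_0$.

**Step (iii): bounded dimension.** For $d<d_0$, it suffices to prove $R^*(T)=\Omega((1+\rho)\sqrt T)$. Since $d\ge2m$, there are disjoint sets $S_1,S_2$ of $m$ arms each. Use the instances of Step (i) with $\Sigma=I/2$, $\delta=1/(4\sqrt{dT})$, and two alternatives in which $e_x$ is replaced by $\mathbf 1_{S_1}$ or $\mathbf 1_{S_2}$.

The uniform allocation on $S_j$ is optimal in the base instance. The bonus in (11) is now a function of the total weight on $S_j$, with slope at least $(1+\rho)\delta/2$. Every action puts weight at most $1/2$ on one of the two sets, and so has gap at least $\epsilon=(1+\rho)\delta/4$ in that alternative. Finally, $\mathrm{KL}_j(w)\le2m\delta^2\le1/(16T)$. Lemma 3 gives $R^*(T)\ge(1+\rho)\sqrt{T/d}/64$. ∎

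### C.4 Proof of Theorem 5

We use Petrank's theorem on bounded three-dimensional matching [16]. An instance consists of three disjoint sets of $m$ elements and a family of $O(m)$ triples, each with one element from each set. For some absolute $\varepsilon_0>0$, it is NP-hard to distinguish instances with $m$ disjoint triples from instances in which every disjoint family has at most $(1-\varepsilon_0)m$ triples. Take $\kappa_0=\varepsilon_0/43$.

Given an instance with large $m$, repeat triples until there are $d$ of them, $S_1,\dots,S_d$. Simulate the learner on the rewards
$$\theta_{t,i}=\frac13\sum_{e\in S_i}r_{t,e},$$
where the $r_{t,e}$ are independent random signs. These rewards satisfy the assumptions of Section 3, and the simulation takes polynomial time.

For an action $w$ and an element $e$, let $z_e=m\sum_{i:e\in S_i}w_i$, and put $D(w)=\sum_e(z_e-1)^2$. The $3m$ numbers $z_e$ have average $1$, so
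$$-f(w)=\frac{c^2}9\sum_ez_e^2=\frac{c^2}9\big(3m+D(w)\big).$$

Every action yields a disjoint family of at least $m-7D(w)/3$ triples, as follows. At most $D(w)$ elements lie in no held triple. An element in $\ell\ge2$ held triples has $z_e\ge\ell$, and so $\ell\le2(z_e-1)^2$. Hence at most $2D(w)$ held triples meet another held triple. After deleting these, the remaining held triples are disjoint and cover at least $3m-7D(w)$ elements.

Suppose that $m$ disjoint triples exist. The uniform allocation on them has $D=0$, so the gap of any $w$ is $c^2D(w)/9$. By the regret guarantee and Markov's inequality, with probability at least $1/2$ some played action has gap at most $2\kappa_0c$. That action has $D(w)\le18\kappa_0m$, and it yields at least $(1-42\kappa_0)m>(1-\varepsilon_0)m$ disjoint triples.

In the other case, no such family exists. Accepting exactly when one is found solves an NP-hard problem in randomized polynomial time with one-sided error. Therefore $\mathsf{NP}=\mathsf{RP}$. ∎
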